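\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dx}{\mathcal{D}_{\X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\mathtt{diam}}

\title{Margin in Metric Spaces via Four Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large enough margin can make learning possible with no geometry beyond a
metric. Ashlagi, Livni, Moran and Waknine made this precise: bounded linear
combinations of distance functions are learnable with margin $\gamma$ in all
metric spaces of diameter at most one if and only if $\gamma\ge 1/3$.

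We give a short proof of this dichotomy that invokes no outside theorem. An
inequality on four points shows that, for $\gamma\ge1/3$, one of the two label
classes is cut out by the ball of radius $2/3$ around \emph{any} of its points.
A learner thus only has to choose between two balls, and
$2\lceil\ln(3/\delta)/\eps\rceil$ examples suffice. For $\gamma<1/3$, a unit
cube in $\ell_\infty$ is a counterexample.

We also prove their second main result, a learnable class with no learnable
Banach embedding, using a classical blocking argument in place of cited
fat-shattering bounds.
\end{abstract}

\section{Introduction}

The classical theory of margins lives in Hilbert space, where the inner product
supplies sample bounds that do not depend on the dimension. Ashlagi, Livni, Moran
and Waknine~\cite{ALMW} showed that part of this theory survives in an arbitrary
metric space $(\X,d)$ of diameter at most one. They replace linear functionals by
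the class $\Dx$ of functions
\[
f=\sum_i a_i\,d(c_i,\cdot),\qquad c_i\in\X,\qquad \sum_i|a_i|\le1,
\]
and prove that margin $1/3$ guarantees learnability, while no smaller margin does.

Their proof splits $\Dx$ in two according to the total weight of the positive
coefficients. It shows that neither part shatters a pair, by estimating the
positive and negative terms separately. A scale-sensitive Sauer--Shelah lemma
then reunites the parts, and the general theory of partial concept classes
supplies a learner. This leads us to ask:
\begin{center}
\textbf{Can both the threshold and the learner be read off directly\\ from the
triangle inequality?}
\end{center}

They can, if we look at two pairs of points at once. Suppose that $d(p,p')$ and
$d(q,q')$ are both at least $2/3$. For any center $c$, the sums $d(c,p)+d(c,p')$
and $d(c,q)+d(c,q')$ lie in $[2/3,2]$, so they differ by at most $4/3$. This bound
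is two-sided, so the signs of the coefficients play no role, and every $f\in\Dx$
satisfies
\[
f(p)+f(p')-f(q)-f(q')\le \tfrac43 .
\]
Hence $f$ cannot exceed $1/3$ at $p,p'$ while staying below $-1/3$ at $q,q'$. In
other words, one of the two label classes has diameter at most $2/3$. Points with
opposite labels are more than $2/3$ apart, so a single example from that class
determines every label.

\paragraph{Margin-Based Learning in Linear Spaces.}
The second main result of~\cite{ALMW} exhibits a class that is learnable at all
margins but cannot be represented linearly in any learnable Banach space. Its
proof rests on the polynomial fat-shattering bounds
of~\cite{Mendelson,MS}. Although the dichotomy is our main subject, we include a
direct proof of this result too. It needs only Hahn--Banach separation and a short
induction that goes back to James~\cite{James}.

\section{Background \& Problem Setup}

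We work in the model of~\cite{ALMW}. Let $\F$ be a class of real functions on a
set $\X$, let $\gamma>0$, and write $\N=\{1,2,\dots\}$.

\paragraph{$\gamma$-learnability.}
A function $f$ \textbf{$\gamma$-realizes} a collection of examples
$(x,y)\in\X\times\{\pm1\}$ if $yf(x)>\gamma$ for each of them. A distribution over
examples is \textbf{$\gamma$-realizable} if some $f\in\F$ satisfies
$yf(x)>\gamma$ almost surely. The error of a classifier $h:\X\to\{\pm1\}$ is the
probability that $h(x)\ne y$. The class $\F$ is \textbf{$\gamma$-learnable} if
there are a learner and a function $m(\eps,\delta)$ with the following property.
For all $\eps,\delta\in(0,1)$, given at least $m(\eps,\delta)$ independent examples
from any $\gamma$-realizable distribution, the learner outputs a classifier of
error at most $\eps$ with probability at least $1-\delta$. We adopt the usual
convention that the events involved are measurable.

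\paragraph{Shattering.}
We call points $x_1,\dots,x_k$ \textbf{$\gamma$-shattered} if each of their $2^k$
labelings is $\gamma$-realized by a member of $\F$. The only fact we need about
shattering is the standard no-free-lunch argument (see, e.g.,
\cite[Chapter~5]{SSBD}).

\begin{lemma}[No free lunch]\label{lem:nfl}
If $\F$ $\gamma$-shatters $k$ points for every $k$, then $\F$ is not
$\gamma$-learnable.
\end{lemma}

\begin{proof}
Given a learner using $m$ examples, label $2m$ shattered points by independent
fair coins and sample uniformly from them. At least half of the points are unseen,
and the learner errs on each unseen point with probability $1/2$. So for some
labeling its expected error is at least $1/4$. A guarantee with
$\eps=\delta=1/10$ would make it at most $1/5$.
\end{proof}

\paragraph{Metric Spaces.}
For a bounded metric space $(\X,d)$, put $d_c=d(c,\cdot)$ and
\[
\Dx=\Bigl\{\sum_{i=1}^\infty a_i d_{c_i}\;:\;c_i\in\X,\ a_i\in\R,\
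\sum_{i=1}^\infty|a_i|\le1\Bigr\}.
\]
These series converge absolutely. Each $d_c$ is $1$-Lipschitz, and therefore so is
each $f\in\Dx$.

\paragraph{Banach Spaces.}
For a real Banach space $\B$ with closed unit ball $\B_1$, let $L_\B$ be the class
of linear functionals of norm at most one, viewed as functions on $\B_1$. We call
$\B$ \textbf{learnable} if $L_\B$ is $\gamma$-learnable for at least one
$\gamma\in(0,1)$. An \textbf{embedding} of $\F$ into $\B$ consists of maps
$\Phi:\X\to\B_1$ and $\Psi:\F\to L_\B$ and constants $c_1,c_2>0$ with
\begin{equation}\label{eq:embed}
c_1\,\Psi(f)(\Phi(x))\le f(x)\le c_2\,\Psi(f)(\Phi(x))
\qquad\text{for all }f\in\F,\ x\in\X .
\end{equation}

\section{Related Work}

Both theorems proved here are due to~\cite{ALMW}. Our contribution is the
four-point argument and the explicit learner it yields. The other ingredients have
the following origins.

\subsection{Large Margins in Banach Spaces}
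Gurvits~\cite{Gurvits} related the learnability of linear functionals to
Rademacher type, and Mendelson and Schechtman~\cite{MS} sharpened the resulting
estimates. Ruling out a labeling by exhibiting a small signed sum is a standard
device in this line of work. Iterating such an estimate over blocks is the
technique of James~\cite{James}; see also Giesy~\cite{Giesy}. To our recollection,
an early preprint of~\cite{ALMW} also obtained polynomial rates from a
submultiplicativity argument of this kind. We claim no novelty for that step, and
the class we apply it to is essentially the one in~\cite{ALMW}.

\subsection{Distance-Based Classifiers in Metric Spaces}
Large-margin classification with distance functions was studied
in~\cite{LB,HBS}. Ivanov, Jung and Nasz\'odi~\cite{IJN} bound the VC dimension of
balls with a margin in $L_p$ through balanced signed sums of powers of distances,
which they estimate using type. Our inequality concerns a balanced signed sum with
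just four terms, estimated in an arbitrary metric.

The closest argument is that of~\cite{ALMW}. It already plays an upper bound on the
distance between equally labeled points against a lower bound for oppositely
labeled ones, so the small diameter of one label class is implicit there. We obtain
this fact without splitting the class or the coefficients, and we use it to learn
directly. Our counterexample is a version of theirs written in $\ell_\infty$
coordinates, in the spirit of Fr\'echet's embedding, which leaves no metric axioms
to verify.

\subsection{Partial Concepts and Compression}
Finite VC dimension implies learnability for partial concept
classes~\cite{Long,AHHM}, and this is the source of the learner in~\cite{ALMW}. We
do not use this implication. Our classifier is described by a single example, as in
sample compression~\cite{LW}, and is selected by ordinary hold-out validation.

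\section{Main Results}

\subsection{Learnability in Metric Spaces}

The following is the dichotomy of~\cite{ALMW}, with an explicit sample bound added.

\begin{theorem}[The dichotomy for distance functions]\label{thm:metric}
\leavevmode
\begin{enumerate}
\item If $\gamma\ge\frac13$ and $\diam(\X)\le1$, then $\Dx$ is $\gamma$-learnable
with $m(\eps,\delta)=2\lceil \ln(3/\delta)/\eps\rceil$.
\item There is a metric space $\X$ of diameter $1$ such that $\Dx$ is not
$\gamma$-learnable for any $\gamma<\frac13$.
\end{enumerate}
\end{theorem}

The complete proof is in Section~\ref{sec:metric-proof}. It does not use the next
two remarks.

\begin{remark}[Why four points]
For $\gamma\ge1/3$, shattered points are pairwise more than $2/3$ apart. So the
four-point inequality forbids the labeling $(+,+,-,-)$, and at most three points
are shattered. At $\gamma=1/3$ this is tight. Take six points
$x_1,x_2,x_3,z_1,z_2,z_3$ with $d(z_i,x_j)=1/2$ for $i\ne j$ and all other nonzero
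distances equal to $1$. The functions $\pm d_{z_1}$ and
$\pm(\frac25d_{z_i}-\frac35d_{x_i})$ realize all labelings of $x_1,x_2,x_3$ at every
margin below $2/5$. Thus an argument about shattered pairs has to split the class,
whereas four points handle all of it at once.
\end{remark}

\begin{remark}[The endpoint]
The strict inequality $yf(x)>\gamma$ is the one in the definition of
$\gamma$-learnability in~\cite{ALMW}. It matters only at $\gamma=1/3$. Under the
convention $yf(x)\ge\gamma$, the counterexample below would apply at $\gamma=1/3$
as well.
\end{remark}

\subsection{Learnability in Banach Spaces}

\begin{theorem}[A learnable class without a learnable embedding]\label{thm:embed}
The convex and symmetric class
\[
\F=\Bigl\{f\in\R^{\N}\;:\;|f(j)|\le\frac1{1+\ln j}\ \text{ for all }j\Bigr\}
\]
is $\gamma$-learnable for every $\gamma\in(0,1)$, and embeds into no learnable
Banach space.
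\end{theorem}

The idea is to compare two rates. In a learnable space there are $k$ and $\gamma<1$
such that any $k^t$ points have a labeling whose margin is at most $\gamma^t$. The
class $\F$ achieves every labeling of $k^t$ points with margin of order $1/t$.
Section~\ref{sec:embed-proof} gives the details.

\section{Proofs}

\subsection{Proof of the dichotomy}\label{sec:metric-proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}, item 1]
Let $f=\sum_i a_id_{c_i}\in\Dx$ $\gamma$-realize the distribution, and put
$X_y=\{x: yf(x)>1/3\}$ for $y=\pm1$. Since $\gamma\ge1/3$, almost every example
$(x,y)$ has $x\in X_y$.

\medskip\noindent\emph{One ball determines all labels.}
Suppose that both sets have diameter greater than $2/3$, and choose
$p,p'\in X_{+1}$ and $q,q'\in X_{-1}$ with $d(p,p'),d(q,q')>2/3$. By the triangle
inequality and $\diam(\X)\le1$, for every $c\in\X$ both $d_c(p)+d_c(p')$ and
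$d_c(q)+d_c(q')$ lie in $[2/3,2]$. Therefore
\[
\frac43<f(p)+f(p')-f(q)-f(q')
\le\sum_i|a_i|\,\bigl|d_{c_i}(p)+d_{c_i}(p')-d_{c_i}(q)-d_{c_i}(q')\bigr|
\le\frac43,
\]
a contradiction. So for some label $\sigma$, all distances within $X_\sigma$ are at
most $2/3$. All distances between $X_\sigma$ and $X_{-\sigma}$ exceed $2/3$,
because $f$ is $1$-Lipschitz. Hence, writing
\[
h_{z,y}(x)=\begin{cases}\phantom{-}y& d(z,x)\le 2/3,\\ -y& d(z,x)>2/3,\end{cases}
\]
the classifier $h_{z,\sigma}$ is correct on all of $X_{+1}\cup X_{-1}$, for every
$z\in X_\sigma$.

\medskip\noindent\emph{The learner.}
Given $m$ examples, let $n=\lfloor m/2\rfloor$. If the first $n$ examples all have
the same label, output that constant. Otherwise, let $u$ and $v$ be the first
positive and the first negative point among them. Output $h_{u,+1}$ if it is
correct on the next $n$ examples, and $h_{v,-1}$ if it is not.

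In the last case we must have $\sigma=-1$, so the output has error zero. Thus the
learner fails only if one of the two constants or $h_{u,+1}$ has error above $\eps$
and yet is correct on $n$ examples drawn independently of it. This has probability
at most $3(1-\eps)^n\le3e^{-\eps n}$, which is at most $\delta$ once
$n\ge\ln(3/\delta)/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}, item 2]
Let $\X=[-\frac23,\frac13]^{\N}$ with the supremum metric, so $\diam(\X)=1$. Let
$x_j=-\frac23e_j$, where $e_j$ is the $j$th unit vector. For $y\in\{\pm1\}^{\N}$,
the vector $y/3-x_j$ has $j$th coordinate $(2+y_j)/3\ge1/3$, and all its other
coordinates are $\pm1/3$. Hence $d_{y/3}(x_j)=(2+y_j)/3$, and
\[
f=\tfrac12d_{y/3}-\tfrac12d_{-y/3}\in\Dx
\qquad\text{satisfies}\qquad f(x_j)=y_j/3\quad\text{for all }j.
\]
So $x_1,\dots,x_k$ are $\gamma$-shattered for every $k$ and every $\gamma<1/3$, and
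Lemma~\ref{lem:nfl} applies.
\end{proof}

\subsection{Proof of non-embeddability}\label{sec:embed-proof}

We use the Hahn--Banach theorem in the following form: in a normed space, a compact
convex set and a closed convex set disjoint from it are strictly separated by a
continuous linear functional.

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
A distribution that is $\gamma$-realizable by $\F$ has deterministic labels and is
supported on the first $M=\lfloor e^{1/\gamma}\rfloor$ integers. Output any
labeling of these integers that agrees with the $m$ examples. This fails with
probability at most $2^M(1-\eps)^m$, so $\F$ is $\gamma$-learnable.

Now suppose that $(\Phi,\Psi)$ embeds $\F$ into $\B$, and that $L_\B$ is
$\gamma$-learnable for some $\gamma\in(0,1)$. Call $\sum_j\lambda_jv_j$ a
\emph{signed average} of the vectors $v_j$ if $\sum_j|\lambda_j|=1$. By
Lemma~\ref{lem:nfl} there is a $k$ such that any $v_1,\dots,v_k\in\B_1$, not
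necessarily distinct, have a labeling $y$ that no member of $L_\B$
$\gamma$-realizes. The convex hull of the vectors $y_jv_j$ must then meet
$\gamma\B_1$. Otherwise, separation would give a functional $w$ of norm one with
$y_jw(v_j)>\gamma$ for all $j$. After scaling, we conclude that any $k$ vectors of
norm at most $r$ have a signed average of norm at most $\gamma r$.

Let $t\in\N$ and $N=k^t$. Split $\Phi(1),\dots,\Phi(N)$ into blocks of size $k$,
replace each block by such a signed average, and repeat for $t$ rounds in total. A
signed average of signed averages of disjoint blocks is again a signed average, so
we obtain
\[
\Bigl\|\sum_{j=1}^N\lambda_j\Phi(j)\Bigr\|\le\gamma^t,
\qquad\sum_{j=1}^N|\lambda_j|=1 .
\]
Choose signs $s_j$ with $\lambda_j=s_j|\lambda_j|$, and put $a=1/(1+\ln N)$. Define
$f\in\F$ by $f(j)=s_ja$ for $j\le N$ and $f(j)=0$ otherwise. With
$C=\max(c_1,c_2)$, the inequalities~\eqref{eq:embed} give
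$s_j\Psi(f)(\Phi(j))\ge a/C$ for all $j\le N$. Therefore
\[
\frac{1}{C(1+t\ln k)}=\frac aC
\le\Psi(f)\Bigl(\sum_{j=1}^N\lambda_j\Phi(j)\Bigr)\le\gamma^t,
\]
which is false for large $t$.
\end{proof}

\end{document}
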